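\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\fP}{f^{\mathrm P}}
\newcommand{\fD}{f^{\mathrm D}}
\newcommand{\gP}{g^{\mathrm P}}
\newcommand{\gD}{g^{\mathrm D}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Smoothed Analysis of the RCC Condition Number\\ for Linear Programs Conditioned on Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a smoothed analysis of the RCC condition number $\K$ of linear programming, which is the inverse relative distance to a change of the optimal basis. B\"urgisser and Cucker list such an analysis as an open problem. The number $\K$ is defined only for solvable programs, and a perturbed program may be solvable with exponentially small probability. We show that for any program of norm at most one with $n$ variables, under Gaussian noise of standard deviation $\sigma\le1$, the expectation of $\ln\K$ \emph{conditioned on solvability} is at most $5\ln(1/\sigma)+14\ln n+O(1)$. The bound continues to hold when we condition on any prescribed basis being optimal. The distance that defines $\K$ is the counterpart of the gaps used for optimal support identification in constrained bandits. We also prove lower bounds. The order $\ln(n/\sigma)$ is optimal, the coefficient $5$ is optimal for a prescribed basis, and the coefficient under solvability alone is at least $3$.
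\end{abstract}

\section{Introduction}

Condition numbers measure how much error in the data a computation can tolerate. For the problem of finding the optimal basis of a linear program, the relevant one is the RCC (Renegar--Cheung--Cucker) condition number $\K$ of \cite{CC1}. It governs both the running time and the working precision of the algorithm in \cite{CC2}. Since $\K$ is unbounded, it is natural to ask for its typical size. For programs with $n$ variables and independent standard Gaussian data, the expectation of $\ln\K$ conditioned on solvability is $O(\ln n)$ \cite{CC3,BC}.

However, a centered Gaussian program has none of the structure of a real one. Smoothed analysis \cite{ST04} lets an adversary choose the program and then adds a small amount of noise. The average-case analysis of $\K$ removes the conditioning by a sign symmetry, which is lost once the Gaussian is not centered. The smoothed analysis of $\K$ appears as Problem P.4 among the open problems in the monograph of B\"urgisser and Cucker \cite{BC}. The conditioning is the main difficulty. An adversary who starts from an infeasible program makes the probability $p$ of solvability as small as $\exp(-\Omega(\sigma^{-2}))$. The solvable perturbations then concentrate near the boundary of the solvable set, where $\K$ is large.

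In this paper, we solve this problem. It is related to the work of Tang, Jain, Nayyar and Nuzzo \cite{TJNN} on identifying the optimal basis of a linear program from bandit samples. They score a basis by its \emph{intersection value} and handle auxiliary variables as \emph{virtual arms}. They measure hardness by the distance to an instance where the optimal basis is infeasible or is overtaken. We use the optimal value, which equals the intersection value of the optimal basis, to turn the right-hand side into a virtual column and the objective into a virtual row. Adding these to the real columns and rows improves the conditioning of a program without changing its optimal basis. Hence the ill-conditioned programs with a given basis can be compared with other programs having the same basis, however unlikely that basis is.

\medskip\noindent\textbf{Our Contributions.}
(i) We prove that the smoothed expectation of $\ln\K$, conditioned on solvability, is at most $5\ln(1/\sigma)+14\ln n+O(1)$. This follows from a polynomial bound on $\K$ that fails with conditional probability $\delta$ and is nearly linear in $1/\delta$.
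(ii) More generally, we may condition on the optimal basis lying in any prescribed family. If this event has probability $p$, the conditioning costs only an additive $\ln\ln(e/p)$.
(iii) We show that the order $\ln(n/\sigma)$ is optimal. The coefficient $5$ is attained for a prescribed basis, and conditioning on solvability alone can force the coefficient $3$.

\medskip\noindent\textbf{Related Literature.}
The book \cite{BC} surveys the probabilistic analysis of condition numbers. We discuss the three lines of work nearest to ours.

\medskip\noindent\textbf{Average-Case Analysis.}
Cheung and Cucker \cite{CC1} characterized $\K$ by the distances to singularity of $n+1$ square submatrices of the data. We use, and reprove, the easy direction of this characterization. The probabilistic bounds in \cite{CC1,CC3} are conditional on solvability, but they concern centered Gaussians. The models of Todd \cite{Todd} and Xiong \cite{Xiong} avoid conditioning by planting a solution.

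\medskip\noindent\textbf{Smoothed Analysis of Linear Programming.}
Smoothed bounds are known for Renegar's condition number \cite{DST} and for the GCC condition number \cite{BA}. Both measure the distance to a change of feasibility. Friedlander \cite{Fr} studies the stability radius of an optimal vertex of a fixed $0/1$ polytope under random costs. The closest work is Spielman and Teng's analysis of the termination of interior-point methods \cite{ST03}. For programs in inequality form, they bound the probability that the program is solvable \emph{and} has a small basic variable, a small slack, or a nearly singular basis. Two of our tools come from that line of work: using the optimal solutions as coordinates, and comparing Gaussian densities under short translations. Their bounds are unconditional, and they control the norms of the solutions through the unconditional result of \cite{DST}. Dividing such a bound by $p$ adds a term of order $\ln(1/p)$ to the expected logarithm, and this term can be of order $n$ or $\sigma^{-2}$. In contrast, our estimates hold relative to the probability of each basis.

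\medskip\noindent\textbf{Optimal Support Identification.}
The gaps of \cite{TJNN} are distances to a change of the optimal basis, so they are the bandit counterpart of the denominator of $\K$. That paper bounds an identification error in terms of these gaps and does not ask how large they typically are. We take its viewpoint, but we do not need its theorems.

\paragraph{Notation}
Let $[n]=\{1,\dots,n\}$. The columns of $A$ are $a_j$, and $A_B$ and $c_B$ are the restrictions to an index set $B$. The norm $\|\cdot\|$ is Euclidean for vectors and data triples, and spectral for matrices. The Frobenius norm is $\|\cdot\|_F$. We write $\Pi_z$ for the orthogonal projection onto $z^\perp$, with $\Pi_0=I$. A maximum over the empty set is $0$. The letter $C$ denotes a positive absolute constant that may change from line to line.

\section{Preliminaries}

\noindent\textbf{Problem Statement.}
Let $1\le m\le n$ and $D=mn+m+n$. A triple $d=(A,b,c)\in\R^{m\times n}\times\R^m\times\R^n=\R^D$ defines the program
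\begin{equation}
\min\{c^Tz:\ Az=b,\ z\ge0\}.\tag{LP}
\end{equation}
A \emph{basis} is a set $B\subset[n]$ of size $m$, and we write $N=[n]\setminus B$. When $A_B$ is invertible, put
\[
G=A_B^{-1},\qquad x=Gb\in\R^B,\qquad y=G^Tc_B,\qquad s=c-A^Ty .
\]
Let $\W_B$ be the set of triples for which $A_B$ is invertible, $x_i>0$ for all $i\in B$, and $s_j>0$ for all $j\in N$. On $\W_B$ the program has a unique optimal solution, whose support is $B$. The sets $\W_B$ are therefore open and disjoint. Up to a null set, their union $\W$ is the set of solvable (that is, feasible and bounded) programs.

\begin{definition}[RCC condition number \cite{CC1,BC}]
For $d\in\W_B$, let $\varrho(d)=\operatorname{dist}(d,\R^D\setminus\W_B)$ and $\K(d)=\|d\|/\varrho(d)$.
\end{definition}

Since $0\notin\W$, we have $\K\ge1$. Throughout,
\[
d\sim\mathcal N(\bar d,\sigma^2I_D),\qquad \|\bar d\|\le1,\qquad 0<\sigma\le1 .
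\]
The center $\bar d$ may be degenerate, infeasible or unbounded. The problem is to bound $\sup_{\bar d}\E[\ln\K(d)\mid d\in\W]$. We write $\Pr_B$ and $\E_B$ for probability and expectation conditioned on $\W_B$.

\begin{remark}
(i) The restriction $\|\bar d\|\le1$ is a normalization, because $\K$ is scale invariant. (ii) One can also measure $d$ and its perturbations by an $\ell_p\to\ell_q$ operator norm of $\left(\begin{smallmatrix}A&b\\c^T&0\end{smallmatrix}\right)$, as in \cite{BC}. This changes $\ln\K$ by at most $C\ln(2n)$.
\end{remark}

\section{A Score Function for the Optimal Basis}\label{sec:score}

Fix $d\in\W_B$. The vertical line over $b$ meets the cone spanned by the points $(a_i,c_i)$, $i\in B$, at the height
\[
v=c_B^Tx=b^Ty .
\]
This is the intersection value of $B$ in the sense of \cite{TJNN}. Placing it in the empty corner of the data matrix gives
\begin{equation}\label{eq:virtual}
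\begin{pmatrix}A_B&b\\c_B^T&v\end{pmatrix}\begin{pmatrix}-x\\1\end{pmatrix}=0,
\qquad
\begin{pmatrix}-y^T&1\end{pmatrix}\begin{pmatrix}A&b\\c^T&v\end{pmatrix}=\begin{pmatrix}s^T&0\end{pmatrix}.
\end{equation}
Thus $(b,v)$ is a \emph{virtual column} with zero reduced cost, and $(c^T,v)$ is a \emph{virtual row} that the optimal solution satisfies with equality.

Set $X=\sqrt{1+\|x\|^2}$, $Y=\sqrt{1+\|y\|^2}$ and $V=\sqrt{1+v^2}$. We give a basic column $i$ the score $X/x_i$, a nonbasic column $j$ the score $Y/s_j$, and the virtual column the score $V$. Define
\[
\fP=\max\Big\{V,\ \max_{i\in B}\frac X{x_i}\Big\},\quad \gP=1+\frac YV,\qquad
\fD=\max\Big\{V,\ \max_{j\in N}\frac Y{s_j}\Big\},\quad \gD=1+\frac XV .
\]
The \emph{score} of the basis is
\[
H=\fP\gP+\fD\gD .
\]
The first term accounts for $B$ becoming infeasible, and the second for $B$ being overtaken. We also need three auxiliary quantities:
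\[
Z=\max\Big\{\|\Pi_xG\Pi_y\|,\ \frac{\|\Pi_xG\|}{Y},\ \frac{\|G\Pi_y\|}{X}\Big\},\qquad Z_0=\frac{\|G\|}{X+Y},
\]
\[
H_0=(X+Y)\Big(1+\frac1{\|x\|}+\max_{j\in N}\frac1{s_j}\Big).
\]
Note that $H$ is a function of $(x,y,s,v)$, while $H_0$ is a function of $(x,y,s)$.

\begin{proposition}\label{prop:det}
If $d\in\W_B$ and $R\ge\max\{1,\|d\|\}$, then $H_0\le2RH$ and
\[
1/\varrho(d)\le H+6R^2ZH+3RZ_0H_0 .
\]
\end{proposition}

The proof is in Appendix \ref{app:det}.

\paragraph{Lowering the score.}
Table \ref{tab:slides} lists seven families of moves $\Phi_t$, $t\ge0$, which we call \emph{slides}. Each slide keeps $B$ optimal and increases one quantity $\varphi$ by exactly $t$ (Lemma \ref{lem:slides}). Slides 1--5 act on the terms of $\fP$ and $\fD$. Slide 6 adds the virtual column to a real column, which lowers $\gD$ and leaves $\fD$ unchanged. Slide 7 adds the virtual row to a real row, which lowers $\gP$ and leaves $\fP$ unchanged. These two invariances will let us multiply the tail bounds of $f$ and $g$.

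\begin{table}[ht]
\centering
\caption{The slides. Here $i,k\in B$ (distinct in slide 2), $j\in N$ and $l\in[m]$. Each choice of indices and sign is a separate slide. Entries not shown stay fixed, and $v,V$ are evaluated at the starting point.}
\label{tab:slides}
\smallskip
\begin{tabular}{clll}
\toprule
&Move $\Phi_t$&Domain $U$&$\varphi$\\
\midrule
1&add $t\,a_i$ to $b$&$\W_B$&$x_i$\\
2&add $-t\,(a_i,c_i)$ to $(a_k,c_k)$&$\W_B$&$x_i/x_k$\\
3&add $t$ to $c_j$&$\W_B$&$s_j$\\
4&add $\mp t$ to $A_{lj}$&$\W_B\cap\{\pm y_l>0\}$&$s_j/|y_l|$\\
5&add $\pm t\,bc^T$ to $A$&$\W_B\cap\{\pm v>0\}$&$1/|v|$\\
6&add $(t/V)(b,v)$ to $(a_k,c_k)$&$\W_B$&$V/x_k$\\
7&add $\pm(t/V)(c^T,v)$ to row $l$ of $(A,b)$&$\W_B\cap\{\pm y_l>0\}$&$V/|y_l|$\\
\bottomrule
\end{tabular}
\end{table}

\section{Analysis}

\subsection{Preliminaries}\label{sec:prelim}

We first bound the factors $Z$ and $Z_0$. Once the primal and dual solutions are fixed, the event $\W_B$ places no constraint on $A_B$ other than invertibility. This gives estimates that do not depend on the center.

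\begin{proposition}\label{prop:Z}
For every basis $B$, almost surely,
\[
\E_B[Z^2\mid x,y,s,v]\le3m^2/\sigma^2,\qquad \E_B[Z_0^2\mid x,y,s]\le m^2/\sigma^2 .
\]
\end{proposition}

Next we bound the score. For a parameter $r\ge1$ and for $\theta\ge1$, define
\begin{equation}\label{eq:params}
\Gamma_\ell=\{d:\|d-\bar d\|\le\ell\sigma r\}\quad(\ell=1,2,3),\qquad R=1+2\sigma r,\qquad \psi(\theta)=\frac{8+4\log_2\theta}{\theta}.
\end{equation}
Note that $\|d\|\le R$ on $\Gamma_2$.

\begin{proposition}\label{prop:H}
There is a number $h_0\le Cn^4r^2R^4/\sigma^2$ such that, for every basis $B$ and every $\theta\ge1$,
\[
\Pr_B(\Gamma_1\cap\{H>h_0\theta\})\le\psi(\theta).
\]
\end{proposition}

The proofs are in Appendices \ref{app:Z} and \ref{app:H}.

\subsection{Upper Bound on the RCC Condition Number}

We now state the main result. The case $\mathcal E=\W$ solves the problem.

\begin{theorem}\label{thm:main}
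Let $\mathcal E$ be the union of the sets $\W_B$ over any nonempty family of bases, and let $p=\Pr(\mathcal E)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ conditioned on $\mathcal E$,
\begin{equation}\label{eq:tail}
\K(d)\le C\,\frac{n^{12}\big(n^2+\ln(1/p)\big)}{\sigma^3}\cdot\frac{\ln^6(e/\delta)}{\delta}.
\end{equation}
Moreover, $\ln(1/p)\le\sigma^{-2}+2n$, and
\begin{equation}\label{eq:mean}
\E[\ln\K(d)\mid\mathcal E]\le5\ln(1/\sigma)+14\ln n+C .
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
Propositions \ref{prop:det}--\ref{prop:H} bound $\K$ under each $\Pr_B$, apart from the event that the noise is longer than $\sigma r$. We average over the bases in the family. Only the probability of this one event is divided by $p$. It has a Gaussian tail, so it suffices to take $r^2$ of order $n^2+\ln(1/(p\delta))$.
\end{proof}

The complete proof is in Appendix \ref{app:main}.

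\begin{remark}
Integrating \eqref{eq:tail} over $\delta$ also gives
\[
\E[\ln\K\mid\mathcal E]\le3\ln(1/\sigma)+\ln\ln(e/p)+14\ln n+C .
\]
Since $p\ln\ln(e/p)\le1$, the unconditional version of the problem is covered as well: $\E[\mathbf 1_{\W}\ln\K]\le3\ln(1/\sigma)+14\ln n+C$.
\end{remark}

\subsection{Lower Bound}

Noise of size $\sigma$ might be expected to leave the data at distance about $\sigma$ from ill-posedness, which would give $\ln\K\approx\ln(1/\sigma)$. The next theorem shows that this is false after conditioning.

\begin{theorem}\label{thm:lower}
The following hold with centers of norm at most one.
\begin{enumerate}
\item[(a)] For all $m\le n$ and $\sigma\le1$, some center has $\E[\ln\K\mid\W]\ge\frac18\ln(n/\sigma)-C$.
\item[(b)] For $m=n=2$, some fixed center has, as $\sigma\to0$,
\[
\E[\ln\K\mid\W]\ge3\ln(1/\sigma)-O(\ln\ln(1/\sigma)).
\]
\item[(c)] For $m=2$, $n=4$ and $B=\{1,2\}$, some fixed center has, as $\sigma\to0$,
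\[
\E[\ln\K\mid\W_B]\ge5\ln(1/\sigma)-O(\ln\ln(1/\sigma)).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. Part (a) shows that \eqref{eq:mean} has the right order. Part (c) shows that the coefficient $5$ in Theorem \ref{thm:main} cannot be lowered, and that the term $\ln(1/p)$ cannot be dropped from \eqref{eq:tail}.

\section{Hard Instances}\label{sec:hard}

We describe the centers used in parts (b) and (c). Each is obtained from an ill-posed program $d_0$ by a shift with parameter $\mu=1/50$. In both cases $B=\{1,2\}$, and $d_0$ is the displayed triple with $\mu$ replaced by $0$:
\begin{align}
\bar A&=\begin{pmatrix}1&1\\0&0\end{pmatrix},&\bar b&=\begin{pmatrix}-\mu\\0\end{pmatrix},&\bar c^T&=(0,0),\tag{I}\\
\bar A&=\begin{pmatrix}1&1&-1&0\\\mu&0&\mu&-1\end{pmatrix},&\bar b&=\begin{pmatrix}-\mu\\0\end{pmatrix},&\bar c^T&=(0,0,-1,-1).\tag{II}
\end{align}
These centers have norm below $3$. Dividing the center and $\sigma$ by $3$ leaves the conditional law of $\K$ unchanged, so we may work with them as they stand.

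The intuition is as follows. In (I), the columns span a cone of angle about $\sigma$, and $\bar b$ lies behind its apex. Given feasibility, $b$ has length about $\sigma^2$, so it lies within about $\sigma^3$ of the boundary of the cone. In (II), the two extra columns force $y_2$ to be at least of order $\sigma^{-2}$. Since $A_B^Ty=c_B$ has size about $\sigma$, the angle of the cone shrinks to $\sigma^3$, and the distance shrinks to $\sigma^5$.

\section{Conclusions}

In this paper, we showed that the smoothed expectation of $\ln\K$, conditioned on solvability, has order $\ln(n/\sigma)$. The proof completes the data matrix with the intersection value and then moves the data within the region where one basis is optimal.

Two quantitative questions remain. The best coefficient of $\ln(1/\sigma)$ is $5$ for a prescribed basis, but for conditioning on $\W$ we have shown only that it lies between $3$ and $5$. We also did not optimize the power of $n$.

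\appendix

\section{Proofs of Propositions and Theorems}

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:slides}
For each slide and each $t\ge0$, the map $\Phi_t$ is a smooth injection of $U$ into $U$. It satisfies
\[
\varphi\circ\Phi_t=\varphi+t,\qquad |\det \mathrm D\Phi_t|\ge1,\qquad \|\Phi_t(d)-d\|\le t\max\{1,\|d\|\}^2 .
\]
Slide 6 preserves $(y,s,v)$, and slide 7 preserves $(x,v)$.
\end{lemma}

\begin{proof}
Write $\Phi_t(d)=(A',b',c')$. Slides 1--4 preserve $\det A_B$ and $y$. They increase $x_i$ by $t$, $x_i$ by $tx_k$, $s_j$ by $t$, and $s_j$ by $t|y_l|$, respectively. They change no other coordinate of $(x,s)$.

For slides 5, 6 and 7, let $\gamma$ be $1+t|v|$, $1+tx_k/V$ and $1+t|y_l|/V$, respectively. Each is a rank-one update of $A_B$ with $\det A'_B=\gamma\det A_B$. By \eqref{eq:virtual}:
\begin{itemize}
\item Slide 5 has $A'_Bx=\gamma b$ and $y^TA'=\gamma c^T-s^T$. Hence $x,y,s,v$ are all divided by $\gamma$.
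\item Slide 6 has $A'_Bx=\gamma b$ and $y^TA'=c'^T-s^T$. Hence $x$ is divided by $\gamma$, while $y$, $s$ and $v=b^Ty$ are unchanged.
\item Slide 7 has $A'_Bx=b'$ and $y^TA'=\gamma c^T-s^T$. Hence $y,s$ are divided by $\gamma$, while $x$ and $v=c_B^Tx$ are unchanged.
\end{itemize}
In all seven cases it follows that $\Phi_t(U)\subset U$ and $\varphi\circ\Phi_t=\varphi+t$. The displacement bound follows from $\|bc^T\|_F\le\|d\|^2$ and $\|(z,v)\|/V\le\max\{1,\|z\|\}$.

In slides 1--5 the displacement depends only on entries that do not move. These maps are therefore injective with Jacobian $1$. In slides 6 and 7 the displacement depends on $(b,v)$ and on $(c,v)$, respectively. These pairs are preserved, so the displacement can be read from the image, and the maps are injective.

It remains to compute two Jacobians. Slide 6 changes only the block $(a_k,c_k)$, by $t\,w(v)$, where $w(v)=(b,v)/V$. The gradient of $v$ in this block is $x_k(-y,1)$, and
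\[
w'(v)=(0,1)/V-(v/V^3)(b,v).
\]
Since $(b,v)$ is orthogonal to $(-y,1)$, the Jacobian is $1+t\langle w'(v),x_k(-y,1)\rangle=\gamma\ge1$. For slide 7, the gradient of $v$ in row $l$ of $(A,b)$ is $y_l(-x,1)$, where $x$ is extended by zeros. This vector is orthogonal to $(c,v)$, so the same computation gives the Jacobian $1\pm ty_l/V=\gamma\ge1$.
\end{proof}

\begin{lemma}\label{lem:compare}
Use the notation \eqref{eq:params}, and put $\Lambda=13rR^2/\sigma$. Fix a slide and a Borel set $F\subset U$ with $\Phi_t(F)\subset F$ for all $t\ge0$. Then, for $\alpha>0$ and $\ell\in\{1,2\}$,
\[
\Pr_B(F\cap\Gamma_\ell\cap\{\varphi\le\alpha\})\le\Lambda\alpha\,\Pr_B(F\cap\Gamma_{\ell+1}).
\]
\end{lemma}

\begin{proof}
Let $F_0$ be the event on the left and let $T=\sigma/(rR^2)$. For $t\le T$, the map $\Phi_t$ moves each point of $F_0$ by at most $\sigma/r\le\sigma r$. Hence $\Phi_t(F_0)\subset F\cap\Gamma_{\ell+1}$. The move increases $\|d-\bar d\|^2$ by at most
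\[
2(2\sigma r)(\sigma/r)+\sigma^2/r^2\le5\sigma^2,
\]
so the Gaussian density falls by a factor of at most $e^{5/2}<13$. Lemma \ref{lem:slides} and a change of variables give $\Pr_B(\Phi_t(F_0))\ge\Pr_B(F_0)/13$.

On $\Phi_{k\alpha}(F_0)$ we have $k\alpha<\varphi\le(k+1)\alpha$. The images for $k=0,1,\dots,\lfloor T/\alpha\rfloor$ are therefore disjoint, and there are at least $T/\alpha$ of them. Summing their probabilities proves the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:det}}\label{app:det}

From $v=c_B^Tx=b^Ty$ we get $V\le RX$ and $V\le RY$. Hence, for $i\in B$ and $j\in N$,
\[
\frac{X+Y}{\|x\|}\le\frac X{x_i}\Big(1+\frac YX\Big)\le R\fP\gP,\qquad
\frac{X+Y}{s_j}=\frac Y{s_j}\Big(1+\frac XY\Big)\le R\fD\gD .
\]
Also $X+Y\le H$, because $\fP,\fD\ge V$. Thus $H_0\le2RH$.

For $i\in B$, let $S_i$ be $A_B$ with column $i$ replaced by $b$. For $j\in N$, let $S_j=\left(\begin{smallmatrix}A_B&a_j\\c_B^T&c_j\end{smallmatrix}\right)$. Then
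\begin{equation}\label{eq:dets}
\det S_i=x_i\det A_B,\qquad \det S_j=s_j\det A_B .
\end{equation}
A segment starting at $d$ can leave $\W_B$ only if one of these matrices, or $A_B$, becomes singular along it. Therefore
\begin{equation}\label{eq:gaps}
1/\varrho(d)\le\max\Big\{\|G\|,\ \max_{i\in B}\|S_i^{-1}\|,\ \max_{j\in N}\|S_j^{-1}\|\Big\}.
\end{equation}

Since $\Pi_xGb=0$ and $y^T(vI-by^T)=0$, we have
\[
v\,\Pi_xG=\Pi_xG\Pi_y\,(vI-by^T).
\]
Likewise $v\,G\Pi_y=(vI-xc_B^T)\,\Pi_xG\Pi_y$. The two factors in parentheses have norms at most $2RY$ and $2RX$. Using $V\le1+|v|$, we obtain
\begin{equation}\label{eq:proj}
\|\Pi_xG\|\le3RZ\,Y/V,\qquad \|G\Pi_y\|\le3RZ\,X/V .
\end{equation}

\emph{Infeasibility.} Clearly $\|G\|\le Z_0H_0$. For $i\in B$, write $S_i=A_BJ$ with $J=I+(x-e_i)e_i^T$. Then $J^{-1}=I-(x-e_i)e_i^T/x_i$, so $\|J^{-1}\|\le2X/x_i$ and $J^{-1}x=e_i$. Splitting $G=\Pi_xG+xx^TG/\|x\|^2$ gives
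\[
S_i^{-1}=J^{-1}\Pi_xG+e_ix^TG/\|x\|^2 .
\]
By \eqref{eq:proj}, $\|S_i^{-1}\|\le6RZH+Z_0H_0$.

\emph{Overtaking.} For $j\in N$, direct multiplication shows that
\[
S_j^{-1}=\begin{pmatrix}GL\\(-y^T,\,1)/s_j\end{pmatrix},\qquad\text{where}\quad L=(I,\,0)+\frac{a_j\,(y^T,\,-1)}{s_j}.
\]
We also have $y^TL=(0,1)+c_j(y^T,-1)/s_j$. Since $s_j\le RY$, both $\|L\|$ and $\|y^TL\|$ are at most $2RY/s_j$. The identity
\[
Y^2\|(I-\Pi_y)L\|^2=\|(I-\Pi_y)L\|^2+\|y^TL\|^2
\]
then gives $\|(I-\Pi_y)L\|\le3R/s_j$. Writing $GL=G\Pi_yL+G(I-\Pi_y)L$ and using \eqref{eq:proj},
\[
\|S_j^{-1}\|\le\frac Y{s_j}+\frac{3RZX}{V}\cdot\frac{2RY}{s_j}+\frac{3R\|G\|}{s_j}\le H+6R^2ZH+3RZ_0H_0 .
\]
Substituting these bounds into \eqref{eq:gaps} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:Z}}\label{app:Z}

Replace the coordinates $(b,c_B)$ by $(x,y)$ through $b=A_Bx$ and $c_B=A_B^Ty$. The Jacobian is $(\det A_B)^2$. Apart from the invertibility of $A_B$, the event $\W_B$ depends only on $(x,y,A_N,c_N)$, and so does $s$. Condition on these variables. Under $\Pr_B$, the conditional density of $A_B$ is proportional to
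\[
(\det A_B)^2\exp\Big(-\frac{\|A_B-\bar A_B\|_F^2+\|A_Bx-\bar b\|^2+\|A_B^Ty-\bar c_B\|^2}{2\sigma^2}\Big).
\]

Choose orthonormal bases $(p_k)$ and $(q_l)$ with $y=\|y\|p_1$ and $x=\|x\|q_1$. Put $M_{kl}=p_k^TA_Bq_l$. The quadratic part of the numerator in the exponent is $\sum_{k,l}w_{kl}M_{kl}^2$, where
\[
w_{kl}=1+\|x\|^2\,\mathbf 1\{l=1\}+\|y\|^2\,\mathbf 1\{k=1\}.
\]

Fix $(k,l)$ and condition also on all entries of $M$ except $z=M_{kl}$. Then $\det M=\alpha z+\beta$, where $\alpha$ is the cofactor of $z$, and $q_l^TGp_k=\alpha/(\alpha z+\beta)$. The density of $z$ is proportional to $(\alpha z+\beta)^2\phi(z)$, where $\phi$ is a Gaussian density of variance $\sigma^2/w_{kl}$. The conditional second moment of $q_l^TGp_k$ is therefore
\begin{equation}\label{eq:cofactor}
\frac{\alpha^2}{\int(\alpha z+\beta)^2\phi(z)\,dz}\le\frac{w_{kl}}{\sigma^2}.
\end{equation}
Summing over all $(k,l)$ and using $w_{kl}\le(X+Y)^2$ proves the bound on $Z_0$.

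Since $v=y^TA_Bx=\|x\|\|y\|M_{11}$, the conditioning in \eqref{eq:cofactor} determines $v$ whenever $(k,l)\ne(1,1)$. The squared Frobenius norms of $\Pi_xG\Pi_y$, $\Pi_xG$ and $G\Pi_y$ are the sums of $(q_l^TGp_k)^2$ over $\{k,l\ge2\}$, $\{l\ge2\}$ and $\{k\ge2\}$. None of these index sets contains $(1,1)$. On them, $w_{kl}$ is at most $1$, $Y^2$ and $X^2$, respectively. Each of the three terms defining $Z$ thus has second moment at most $m^2/\sigma^2$ given $(x,y,s,v)$. \qed

\subsection{Proof of Proposition \ref{prop:H}}\label{app:H}

Let $(f,g)$ be either $(\fP,\gP)$ or $(\fD,\gD)$. With $\Lambda\ge1$ as in Lemma \ref{lem:compare}, put
\[
\kappa=\sqrt{2n},\qquad \alpha_1=3n^2\kappa\Lambda,\qquad \alpha_2=4n^{3/2}\Lambda .
\]

\emph{The tail of $f$.} We have $X\le\kappa\max\{1,\max_kx_k\}$ and $Y\le\kappa\max\{1,\max_l|y_l|\}$. Let $u\ge\kappa$. If $\fP>u$, then one of the numbers $1/|v|$, $x_i$, or $x_i/x_k$ with $k\ne i$ is at most $\kappa/u$. If $\fD>u$, then one of the numbers $1/|v|$, $s_j$, or $s_j/|y_l|$ is at most $\kappa/u$. In either case, $\{f>u\}$ is covered by at most $3n^2$ events $U\cap\{\varphi\le\kappa/u\}$ belonging to slides 1--5. Lemma \ref{lem:compare} with $F=U$ and $\ell=2$ gives
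\begin{equation}\label{eq:ftail}
\Pr_B(\Gamma_2\cap\{f>u\})\le\alpha_1/u .
\end{equation}
This bound is trivial for $0<u<\kappa$.

\emph{The joint tail.} Let $w\ge4$ and $u\ge0$. Since $Y\le1+\sqrt n\max_l|y_l|$, the inequality $\gP>w$ implies $V/|y_l|\le2\sqrt n/w$ for some $l$. In the same way, $\gD>w$ implies $V/x_k\le2\sqrt n/w$ for some $k$. At most $2n$ slides are involved, of type 7 in the first case and type 6 in the second. They preserve $f$ by Lemma \ref{lem:slides}. Lemma \ref{lem:compare} with $F=U\cap\{f>u\}$ and $\ell=1$ gives
\begin{equation}\label{eq:joint}
\Pr_B(\Gamma_1\cap\{f>u,\ g>w\})\le\frac{\alpha_2}{w}\,\Pr_B(\Gamma_2\cap\{f>u\}).
\end{equation}
This bound is trivial for $0<w<4$.

\emph{The product.} If $fg>\alpha_1\alpha_2\theta$, then one of the following holds:
\begin{itemize}
\item $g>\alpha_2\theta$;
\item $f>\alpha_1\theta$;
\item $f>2^k\alpha_1$ and $g>\alpha_2\theta/2^{k+1}$ for some integer $k$ with $0\le k<\log_2\theta$.
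\end{itemize}
By \eqref{eq:ftail} and \eqref{eq:joint}, within $\Gamma_1$ each of the first two events has probability at most $1/\theta$, and each value of $k$ contributes at most $2/\theta$. The total is at most $(4+2\log_2\theta)/\theta$. A union bound over the two pairs $(f,g)$ proves the claim with $h_0=2\alpha_1\alpha_2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{The probability of $\mathcal E$.} Let $\Pr_0$ be the law $\mathcal N(0,\sigma^2I_D)$, and fix a basis $B$. Negating the column $(a_j,c_j)$ changes the sign of $x_j$ if $j\in B$ and of $s_j$ if $j\in N$. It changes no other coordinate of $(x,s)$. Hence $\Pr_0(\W_B)=2^{-n}$. By the Cauchy--Schwarz inequality,
\[
4^{-n}\le\Pr_0(\mathcal E)^2\le p\;\E\Big[\Big(\frac{\mathrm d\Pr_0}{\mathrm d\Pr}\Big)^2\Big]=p\,e^{\|\bar d\|^2/\sigma^2}.
\]
Thus $\ln(1/p)\le\sigma^{-2}+2n$.

\emph{One basis.} Fix $r,\theta\ge1$ and put $h=h_0\theta$. For $z\in(0,1]$,
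\[
\Pr_B(\Gamma_1\cap\{H>h\sqrt z\})\le\psi(\theta)/\sqrt z .
\]
This follows from Proposition \ref{prop:H} if $\theta\sqrt z\ge1$, and the right side exceeds $1$ otherwise. Integrating over $z$ gives
\[
\E_B\big[\mathbf 1_{\Gamma_1}\min\{1,H^2/h^2\}\big]\le2\psi(\theta).
\]
Now apply Markov's inequality conditionally, using Proposition \ref{prop:Z}. Recall that $H$ is determined by $(x,y,s,v)$, that $H_0$ is determined by $(x,y,s)$, and that $H_0\le2RH$ on $\Gamma_1$. We obtain
\begin{align*}
\Pr_B(ZH>2mh/\sigma)&\le\E_B\min\{1,H^2/h^2\}\le\Pr_B(\Gamma_1^c)+2\psi(\theta),\\
\Pr_B(Z_0H_0>2Rmh/\sigma)&\le\E_B\min\{1,H_0^2/(2Rh)^2\}\le\Pr_B(\Gamma_1^c)+2\psi(\theta).
\end{align*}
Suppose that neither of these events occurs, that $d\in\Gamma_1$, and that $H\le h$. Proposition \ref{prop:det} then gives
\[
\K\le R\,(h+18R^2mh/\sigma)\le19R^3mh/\sigma .
\]
Consequently,
\[
\Pr_B\big(\K>Cn^5R^7r^2\theta/\sigma^3\big)\le3\Pr_B(\Gamma_1^c)+5\psi(\theta).
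\]

\emph{Averaging.} Multiply by $\Pr(\W_B)/p$ and sum over the family. Since the sets $\W_B$ are disjoint,
\begin{equation}\label{eq:avg}
\Pr\big(\K>Cn^5R^7r^2\theta/\sigma^3\ \big|\ \mathcal E\big)\le3\Pr(\Gamma_1^c)/p+5\psi(\theta).
\end{equation}
Let $\lambda=\ln(e/\delta)$. Choose $\theta=C\lambda/\delta$, with $C$ large enough that $5\psi(\theta)\le\delta/2$. Choose
\[
r=\sqrt D+\sqrt{2\ln(6/(p\delta))}.
\]
The Gaussian concentration bound $\Pr(\|d-\bar d\|>\sigma(\sqrt D+t))\le e^{-t^2/2}$ gives $3\Pr(\Gamma_1^c)/p\le\delta/2$.

Since $D\le3n^2$, we have $r^2\le C(n^2+\ln(1/p))\lambda$. The bound on $\ln(1/p)$ gives $n^2+\ln(1/p)\le4n^2/\sigma^2$, and so $R\le Cn\sqrt\lambda$. Substituting into \eqref{eq:avg} proves \eqref{eq:tail}.

In particular, the conditional $(1-\delta)$-quantile of $\ln\K$ is at most
\[
5\ln(1/\sigma)+14\ln n+C+\ln(1/\delta)+6\ln\ln(e/\delta).
\]
Integrating over $\delta\in(0,1)$ proves \eqref{eq:mean}. \qed

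\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\textbf{Part (a).} Setting any column $(a_j,c_j)$ to zero takes $d$ out of $\W_B$. Hence $\K\ge\sqrt n$ everywhere on $\W$. Setting $A$ to zero shows that $\K\ge\|b\|/\|A\|_F$.

Take $\bar d=(0,e_1,0)$. The set $\W$ is invariant under positive scaling of $A$, positive scaling of $b$, and the maps $(A,b,c)\mapsto(OA,Ob,c)$ with $O$ orthogonal. So the event $\W$ is independent of $b$, and it is also independent of $\|A\|_F$. The density of $b_1$ on $[-\frac12,\frac12]$ is bounded by an absolute constant, which gives $\E\ln\|b\|\ge-C$. Jensen's inequality gives $\E\ln\|A\|_F\le\ln(\sigma n)$. Therefore
\[
\E[\ln\K\mid\W]\ge\max\big\{\tfrac12\ln n,\ \ln(1/\sigma)-\ln n-C\big\}.
\]
Averaging the two terms with weights $3/4$ and $1/4$ proves (a).

\medskip\noindent\textbf{Parts (b) and (c).} We use the centers (I) and (II) of Section \ref{sec:hard}. For (I) there is only one basis, so $\W=\W_B$. Assume that $\sigma$ is small, and put
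\[
\tau=\|\bar d-d_0\|,\qquad \varepsilon=(14D+2)\,\sigma^2\ln(1/\sigma).
\]

\emph{Step 1: localization.} For small $t>0$, consider the program
\[
A=\begin{pmatrix}1&1&-1&0\\0&t^2&-2t&-1\end{pmatrix},\qquad b=\begin{pmatrix}2t\\t^3\end{pmatrix},\qquad c^T=(0,t,-1,-1),
\]
with the last two columns deleted in case (I). It lies within $Ct$ of $d_0$. It has $\det A_B=t^2$, $x=(t,t)$ and $y=(0,1/t)$. In case (II) it also has $s_3=1$ and $s_4=1/t-1$. So $\det A_B$ and all determinants in \eqref{eq:dets} are at least $t^3$. These determinants are Lipschitz on bounded sets, so $\W_B$ contains a ball of radius $t^3/C$ around this program. Taking $t=\sigma^2$ gives
\[
\Pr(\W_B)\ge C^{-1}\sigma^{6D}e^{-\tau^2/(2\sigma^2)} .
\]
On the other hand, apply the bound $\Pr(\chi_D^2\ge z)\le(1-2\zeta)^{-D/2}e^{-\zeta z}$ with $\zeta=(1-\sigma^2)/2$. It gives
\[
\Pr(\|d-\bar d\|^2>\tau^2+\varepsilon)\le C\sigma^{-D}e^{-(\tau^2+\varepsilon)/(2\sigma^2)}=C\sigma^{6D+1}e^{-\tau^2/(2\sigma^2)} .
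\]
Hence, with $\Pr_B$-probability at least $1-C\sigma$,
\begin{equation}\label{eq:local}
\|d-\bar d\|^2-\tau^2\le\varepsilon .
\end{equation}

Fix $d\in\W_B$ satisfying \eqref{eq:local}, and let $\eta=\|d-d_0\|$. Since $\tau\le\sqrt3/50$, we have $\eta\le2\tau+\sqrt\varepsilon\le0.1$. In particular, $\|d\|\ge1$ and $b_1\ge0.9(x_1+x_2)>0$. Projecting $b$ onto the line spanned by $a_1$ takes $d$ out of $\W_B$, so
\begin{equation}\label{eq:cone}
\varrho(d)\le x_2\,|\det A_B|/\|a_1\|\le C\,b_1\,|\det A_B| .
\end{equation}

\emph{Step 2: center (I).} Here \eqref{eq:local} reads $\eta^2+2\mu b_1\le\varepsilon$. Hence $b_1\le C\varepsilon$ and $|\det A_B|\le C\eta\le C\sqrt\varepsilon$. By \eqref{eq:cone}, $\K(d)\ge\varepsilon^{-3/2}/C$.

\emph{Step 3: center (II).} The equation $a_1^Ty=c_1$ gives $|y_1|\le2\eta(1+|y_2|)$. The inequality $a_4^Ty<c_4\le-0.9$ then gives
\[
|A_{24}|\,y_2>0.9-\eta|y_1|\ge0.88-0.02\,|y_2| .
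\]
Since $0.9\le|A_{24}|\le1.1$, this forces $y_2>1/2$. Consequently $|y_1|\le6\eta y_2$.

Let $q=a_1+a_3$. Then $|q_1|\le2\eta$ and $q^Ty<c_1+c_3\le-0.8$. Dividing by $y_2$ gives
\[
q_2\le12\eta^2-0.8/y_2 .
\]
Now \eqref{eq:local} yields
\[
\varepsilon\ge\eta^2+2\mu b_1-2\mu q_2\ge(1-24\mu)\,\eta^2+2\mu b_1+1.6\mu/y_2 .
\]
All three terms on the right are nonnegative, because $24\mu<1/2$. So each of $\eta^2$, $b_1$ and $1/y_2$ is at most $C\varepsilon$. Cramer's rule for $A_B^Ty=c_B$ gives
\[
|\det A_B|=|A_{11}c_2-A_{12}c_1|/y_2\le C\eta/y_2\le C\varepsilon^{3/2}.
\]
By \eqref{eq:cone}, $\K(d)\ge\varepsilon^{-5/2}/C$.

\emph{Step 4: conclusion.} Let $k=3$ for (I) and $k=5$ for (II). Since $\ln\K\ge0$ everywhere,
\[
\E_B\ln\K\ge(1-C\sigma)\Big(\frac k2\ln\frac1\varepsilon-C\Big)=k\ln(1/\sigma)-O(\ln\ln(1/\sigma)).
\]
This proves (b) and (c). \qed

\end{document}
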